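\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{assumption}{\bfseries Assumption}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{remark}{\bfseries Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\idx}[1]{[\![ #1 ]\!]}

\title{\LARGE \bf A Short Proof of Local Robust Stability Certificates for
Neural Network Control Systems with Interval Matrix Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear matrix inequalities can certify that a neural network stabilizes a
plant whose parameters are only known to lie in intervals. Zhang and Xu gave
three such certificates for a discrete-time linear plant under a feedforward
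controller that vanishes at the origin and has locally sector-bounded
activations. They proved that the three are equivalent, and that each
guarantees local robust stability with an ellipsoidal estimate of the region
of attraction. This note proves the same results by a short, self-contained
argument. The difficult implication is read off from the first-order
conditions for minimizing one quadratic function over the non-negative
orthant. No perturbation of the uncertainty bounds, eigenvalue inequality,
determinant, or theorem on M-matrices is needed. The stability guarantee is
obtained independently of that implication.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Neural Network (NN) can represent a complicated feedback law, but training
alone does not ensure that the resulting Neural Network Control System (NNCS)
is stable. Stability has to be certified afterwards, and the certificate should
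remain valid when the plant differs from its model.

One way to do this is to replace the activation functions by Quadratic
Constraints (QCs) \cite{fazlyab}. Yin, Seiler and Arcak \cite{yin} combined
local QCs with a quadratic Lyapunov function, obtaining Linear Matrix
Inequalities (LMIs) for stability and for estimating the Region Of Attraction
(ROA). For interval uncertainty without an NN, tractable LMIs are due to Mao and
Chu \cite{mao}, Alamo et al.\ \cite{alamo}, and Ben-Tal and Nemirovski
\cite{bental}. Zhang and Xu \cite{zx} joined these two lines of work. They
derived a vertex certificate for NNCSs and three relaxations, (LMI-I), (LMI-II)
and (LMI-III), which extend the conditions of \cite{mao}, \cite{alamo} and
\cite{bental}, respectively. Their main result
\cite[Proposition~2 and Theorem~2]{zx} is that the relaxations are equivalent
and that each certifies local robust stability.

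Here we give a simpler proof of that result. The difficulty is that (LMI-I)
needs a multiplier for every entry of the matrix of uncertainty radii, whereas
(LMI-II) supplies only one for every row and column. The proof in \cite{zx},
the only one known to us, first perturbs the radii to make them positive and
controls the perturbation by Weyl's inequality. It then builds multipliers from
cofactors, proves them positive by the inverse-positivity theorem for
irreducible M-matrices, and verifies them by Laplace expansion. We keep from
\cite{zx} the idea of taking the multipliers to be ratios of weights. This idea
also underlies the Schur test \cite{schur} and is related to the decomposition
of symmetric H-matrices in \cite{boman}. Our weights, however, come from a more
elementary fact: a positive definite matrix, whatever its sign pattern, maps
some non-negative vector to a positive vector. This property, called
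semipositivity, is classical \cite{fiedler,johnson}, and its two-sentence proof
is included below.

The simplification has three parts: (i) one minimization produces the
multipliers, by a formula that treats zero and nonzero radii alike; (ii) the
converse implication is one application of the Cauchy--Schwarz inequality;
(iii) stability is derived from (LMI-II), so that it no longer depends on the
difficult implication. The hypotheses are those of \cite{zx}, and the only
matrix result quoted is the Schur complement criterion.
Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:vertex} treats the
vertex certificate, and Section~\ref{sec:relax} proves the main result.
Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.

\textit{Notation:} We write $\idx{n}=\{1,\dots,n\}$, and $\bm 1$ for a vector
of ones. The symbols $\leq$, $\geq$ and $|\cdot|$ act entry by entry, while
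$\prec$ and $\preceq$ refer to definiteness. A block marked $*$ is determined
by symmetry. The Schur complement criterion states that a symmetric matrix
$\left[\begin{smallmatrix}E&F\\ F^\top&G\end{smallmatrix}\right]$ is positive
definite if and only if $G\succ0$ and $E\succ FG^{-1}F^\top$.

\section{Preliminary}\label{sec:prelim}

\subsection{Problem statement}

The closed loop under study is
\begin{equation}\label{eq:sys}
\x(t+1)=A\x(t)+B\pi(\x(t)),\qquad (A,B)\in\mathcal U,
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and
\[
\mathcal U=\{(A,B): |A-A_0|\leq A_r,\ |B-B_0|\leq B_r\}
\]
is a box with given centers $A_0,B_0$ and radii $A_r,B_r\geq\bm0$. The
controller is a feedforward NN with $\ell\geq1$ hidden layers:
\begin{gather*}
\w^0=\x,\quad \bm v^i=W^i\w^{i-1}+\bm b^i,\quad
\w^i=\phi^i(\bm v^i),\quad i\in\idx{\ell},\\
\pi(\x)=W^{\ell+1}\w^\ell+\bm b^{\ell+1},
\end{gather*}
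where $\phi^i:\R^{n_i}\to\R^{n_i}$ acts entry by entry. We assume
$\pi(\bm0)=\bm0$. The \emph{robust ROA} is the set of initial states from which
the solution of \eqref{eq:sys} tends to $\bm0$ for every $(A,B)\in\mathcal U$.
For $P\succ0$, put
\[
\mathcal V(\x)=\x^\top P\x,\qquad \mathcal E(P)=\{\x:\mathcal V(\x)\leq1\}.
\]
The task is to certify that the origin is locally stable and that
$\mathcal E(P)$ lies in the robust ROA.

\subsection{Quadratic constraints for the controller}

Stack $\bm v^1,\dots,\bm v^\ell$ into $\bm v$ and $\w^1,\dots,\w^\ell$ into
$\w$, both of length $n_\phi=n_1+\dots+n_\ell$. Let $\bm v_*,\w_*$ be their
values at $\x=\bm0$, and set $\tilde{\bm v}=\bm v-\bm v_*$ and
$\tilde\w=\w-\w_*$. The biases cancel in these differences, so
\begin{equation}\label{eq:net}
\tilde{\bm v}=N_{vx}\x+N_{vw}\tilde\w,\qquad \pi(\x)=N_{uw}\tilde\w .
\end{equation}
Here $N_{vx}$ has $W^1$ as its top block, $N_{vw}$ has $W^2,\dots,W^\ell$ on
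its first block subdiagonal, $N_{uw}$ has $W^{\ell+1}$ as its last block, and
all other blocks are zero.

\begin{assumption}\label{as:sector}
Vectors $\bm r\geq\bm0$ in $\R^{n_1}$ and $\bm\alpha\leq\bm\beta$ in
$\R^{n_\phi}$ are given such that, whenever $|W^1\x|\leq\bm r$,
\[
(\beta_k\tilde v_k-\tilde w_k)(\tilde w_k-\alpha_k\tilde v_k)\geq0,
\qquad k\in\idx{n_\phi}.
\]
\end{assumption}

This is the standing local sector hypothesis of \cite{yin,zx}. In their
notation $\bm r=\overline{\bm v}^1-\bm v_*^1$, and the sectors are valid on
intervals that enclose the activation inputs when
$|\bm v^1-\bm v^1_*|\leq\bm r$.

For $\bm\lambda\geq\bm0$ in $\R^{n_\phi}$, let $X(\bm\lambda)$ be the symmetric
matrix of the following quadratic form in $\bm\xi=(\x,\tilde\w)$, where
$\tilde{\bm v}$ stands for the linear expression in \eqref{eq:net}:
\begin{equation}\label{eq:X}
\bm\xi^\top X(\bm\lambda)\bm\xi
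=2\sum_{k=1}^{n_\phi}\lambda_k
(\beta_k\tilde v_k-\tilde w_k)(\tilde w_k-\alpha_k\tilde v_k).
\end{equation}
Every certificate below is used together with the constraint
\begin{equation}\label{eq:slab}
\mat{r_i^2&W^1_i\\ *&P}\succeq0,\qquad i\in\idx{n_1},
\end{equation}
in which $W_i^1$ denotes row $i$ of $W^1$.

\section{Stability under the vertex condition}\label{sec:vertex}

This section reproves \cite[Theorem~1]{zx}, including the Lyapunov argument of
\cite{yin} on which it rests. For fixed $P$ and $\bm\lambda$, define the matrix
of order $\hat n=2n+n_\phi$
\[
L(A,B)=\mat{X(\bm\lambda)-\diag(P,\bm0)&*\\ P\,[A\;\;BN_{uw}]&-P}.
\]
It is the matrix of \cite[Proposition~1]{zx} with the products multiplied out.
We simply evaluate it along one step of the system.

\begin{proposition}\label{prop:step}
Let $\x^+=A\x+B\pi(\x)$, $\bm\xi=(\x,\tilde\w)$ and $\z=(\bm\xi,\x^+)$, where
$\tilde\w$ is generated by the NN at $\x$. Then
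\begin{equation}\label{eq:step}
\z^\top L(A,B)\z=\mathcal V(\x^+)-\mathcal V(\x)
+\bm\xi^\top X(\bm\lambda)\bm\xi .
\end{equation}
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:net}, $[A\;\;BN_{uw}]\bm\xi=\x^+$, so the off-diagonal blocks
contribute $2\mathcal V(\x^+)$. The diagonal blocks contribute
$\bm\xi^\top X(\bm\lambda)\bm\xi-\mathcal V(\x)-\mathcal V(\x^+)$.
\end{IEEEproof}

\begin{theorem}\label{thm:vertex}
Consider \eqref{eq:sys} with $\pi(\bm0)=\bm0$ under
Assumption~\ref{as:sector}. Let $P\succ0$ satisfy \eqref{eq:slab}, let
$\bm\lambda\geq\bm0$, and suppose $L(A,B)\prec0$ at every vertex of
$\mathcal U$. Then there is $\epsilon\in(0,1)$ such that, for all
$(A,B)\in\mathcal U$ and $\x(0)\in\mathcal E(P)$,
\begin{equation}\label{eq:decay}
\mathcal V(\x(t))\leq(1-\epsilon)^t\,\mathcal V(\x(0)),\qquad t\geq0.
\end{equation}
In particular, (i) the origin is locally stable, and (ii) $\mathcal E(P)$ is
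contained in the robust ROA.
\end{theorem}

\begin{IEEEproof}
Choose $\epsilon\in(0,1)$ with $L(A,B)\preceq-\epsilon\diag(P,\bm0,\bm0)$ at
the finitely many vertices. Since $L$ is affine in $(A,B)$, this holds on all
of $\mathcal U$.

Let $\x\in\mathcal E(P)$. The Cauchy--Schwarz inequality for the semi-definite
form \eqref{eq:slab}, applied to $(1,\bm0)$ and $(0,\x)$, gives
$(W_i^1\x)^2\leq r_i^2\mathcal V(\x)\leq r_i^2$. Hence \eqref{eq:X} is
non-negative by Assumption~\ref{as:sector}, and \eqref{eq:step} yields
\[
\mathcal V(\x^+)-\mathcal V(\x)\leq\z^\top L(A,B)\z\leq-\epsilon\mathcal V(\x).
\]
Thus $\x^+\in\mathcal E(P)$, and \eqref{eq:decay} follows by induction. Claims
(i) and (ii) follow because $P\succ0$ and $\mathcal E(P)$ is a neighborhood of
the origin.
\end{IEEEproof}

\section{The relaxed stability conditions}\label{sec:relax}

We now turn to the three certificates that do not enumerate vertices. As $B$
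varies, the entries of $BN_{uw}$ range over intervals with centers $B_0N_{uw}$
and radii $B_r|N_{uw}|$. The data of the certificates are therefore
\begin{gather*}
Z=L(A_0,B_0),\qquad Q=[\bm0\;\;P]\in\R^{n\times\hat n},\\
D=(d_{ij})=\big[A_r\;\;\;B_r|N_{uw}|\;\;\;\bm0_{n\times n}\big]^\top
\in\R^{\hat n\times n},
\end{gather*}
and $D\geq\bm0$. From now on, $i$ runs over $\idx{\hat n}$ and $j$ over
$\idx{n}$. Given scalars $\gamma_{ij}>0$, define diagonal matrices $T_\gamma$
and $S_\gamma$ by
\begin{equation}\label{eq:TS}
T_\gamma(i,i)=\sum_j\gamma_{ij}d_{ij}^2,\qquad
\frac1{S_\gamma(j,j)}=\sum_i\frac1{\gamma_{ij}}.
\end{equation}
Let $U=[Q^\top\cdots\,Q^\top]$, with $\hat n$ blocks, and
$V=\diag(\gamma_{11},\dots,\gamma_{1n},\dots,
\gamma_{\hat n1},\dots,\gamma_{\hat nn})$. Apart from the common constraint
\eqref{eq:slab}, the conditions of \cite{zx} are
\begin{gather}
\mat{Z+T_\gamma&U\\ *&-V}\prec0,\tag{LMI-I}\\
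\mat{Z+T&Q^\top\\ *&-S}\prec0,\quad DSD^\top\prec T,\tag{LMI-II}\\
\mat{Y-T_\gamma&U\\ *&V}\succ0,\quad Y\prec-Z.\tag{LMI-III}
\end{gather}
Their auxiliary variables are the scalars $\gamma_{ij}>0$, the diagonal
matrices $T=\diag(t_i)$ and $S=\diag(s_j)$, and the symmetric matrix $Y$.

Write $\Phi(T,S)=Z+T+Q^\top S^{-1}Q$. Since
$UV^{-1}U^\top=Q^\top S_\gamma^{-1}Q$, the Schur complement criterion turns the
three conditions, in order, into
\begin{subequations}
\begin{gather}
\Phi(T_\gamma,S_\gamma)\prec0,\label{eq:I}\\
\Phi(T,S)\prec0,\quad S\succ0,\quad DSD^\top\prec T,\label{eq:II}\\
T_\gamma+Q^\top S_\gamma^{-1}Q\prec Y\prec-Z.\label{eq:III}
\end{gather}
\end{subequations}

\begin{proposition}\label{prop:eq}
For each fixed $P\succ0$ and $\bm\lambda\geq\bm0$, the following are
equivalent: a) (LMI-I) is feasible; b) (LMI-II) is feasible; c) (LMI-III) is
feasible.
\end{proposition}

\begin{IEEEproof}
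(1) b) $\Rightarrow$ a). Let $T,S$ satisfy \eqref{eq:II}. By the Schur
complement criterion,
\[
H=\mat{T&-D\\ -D^\top&S^{-1}}\succ0 .
\]
So $\frac12\bm y^\top H\bm y-\hat n\bm1^\top\bm y$ tends to infinity with
$\|\bm y\|$ and attains its minimum over $\bm y\geq\bm0$, say at
$\bm y=(\bm p,\bm q)\in\R^{\hat n}\times\R^n$. Every coordinate is free to
increase, so every partial derivative there is non-negative. That is,
$H\bm y\geq\hat n\bm1$, or
\begin{equation}\label{eq:kkt}
t_ip_i\geq\hat n+\sum_jd_{ij}q_j,\qquad
\frac{q_j}{s_j}\geq\sum_i(1+p_id_{ij}).
\end{equation}
Both right-hand sides are positive, hence $p_i,q_j>0$. Set
\begin{equation}\label{eq:gamma}
\gamma_{ij}=\frac{q_j}{1+p_id_{ij}}>0 .
\end{equation}
Then $\gamma_{ij}d_{ij}\leq q_j/p_i$, and \eqref{eq:kkt} gives
\[
\sum_j\gamma_{ij}d_{ij}^2\leq\frac1{p_i}\sum_jd_{ij}q_j\leq t_i,
\qquad \sum_i\frac1{\gamma_{ij}}\leq\frac1{s_j}.
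\]
Thus $T_\gamma\preceq T$ and $S_\gamma^{-1}\preceq S^{-1}$, and so
$\Phi(T_\gamma,S_\gamma)\preceq\Phi(T,S)\prec0$.

(2) a) $\Rightarrow$ b). For $\bm a\in\R^{\hat n}$, the Cauchy--Schwarz
inequality gives
\[
\bm a^\top DS_\gamma D^\top\bm a
=\sum_j\frac{(\sum_id_{ij}a_i)^2}{\sum_i1/\gamma_{ij}}
\leq\sum_{i,j}\gamma_{ij}d_{ij}^2a_i^2 ,
\]
which says that $DS_\gamma D^\top\preceq T_\gamma$. If \eqref{eq:I} holds, then
$S=S_\gamma$ and $T=T_\gamma+\eta I$ satisfy \eqref{eq:II} for small $\eta>0$.

(3) a) $\Leftrightarrow$ c). Dropping $Y$ from \eqref{eq:III} gives
\eqref{eq:I}. Conversely, under \eqref{eq:I}, take $Y$ to be the average of the
two outer matrices in \eqref{eq:III}.
\end{IEEEproof}

Since $P$ and $\bm\lambda$ are never changed, the equivalence persists when
\eqref{eq:slab} is imposed, and the three conditions certify exactly the same
ellipsoids. The next proof uses only parts (2) and (3) above.

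\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} with $\pi(\bm0)=\bm0$ under
Assumption~\ref{as:sector}. Let $P\succ0$ satisfy \eqref{eq:slab}, let
$\bm\lambda\geq\bm0$, and suppose that one of (LMI-I), (LMI-II) and (LMI-III)
is feasible for this $P$ and $\bm\lambda$. Then $L(A,B)\prec0$ on $\mathcal U$,
and all conclusions of Theorem~\ref{thm:vertex} hold.
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{prop:eq}, some diagonal $T,S$ satisfy \eqref{eq:II}. For
$(A,B)\in\mathcal U$, put
$\Delta=[A-A_0\;\;\;(B-B_0)N_{uw}\;\;\;\bm0_{n\times n}]^\top$. Then
$|\Delta|\leq D$ and $L(A,B)=Z+\Delta Q+Q^\top\Delta^\top$. For any
$\z\in\R^{\hat n}$, with $\bm a=|\z|$ and $\bm c=|Q\z|$,
\begin{align*}
2\z^\top\Delta Q\z\leq2\bm a^\top D\bm c
&\leq\bm a^\top DSD^\top\bm a+\bm c^\top S^{-1}\bm c\\
&\leq\z^\top(T+Q^\top S^{-1}Q)\z .
\end{align*}
The second inequality is $\|S^{1/2}D^\top\bm a-S^{-1/2}\bm c\|^2\geq0$. The
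third holds because $DSD^\top\prec T$ and diagonal quadratic forms do not
depend on the signs of the entries. Hence $L(A,B)\preceq\Phi(T,S)\prec0$, and
Theorem~\ref{thm:vertex} applies.
\end{IEEEproof}

\begin{remark}
The matrices \eqref{eq:TS} and the choice of $T,S$ in part (2) are taken from
\cite{zx}, and completing a square as in the last proof is standard in robust
control \cite{petersen}. The principal change is in part (1). The multipliers
of \cite{zx} can be written as $q_j/(p_i\tilde d_{ij})$, where
$\tilde D=(\tilde d_{ij})$ is a strictly positive perturbation of $D$, $\bm p$
is a column of cofactors of $T-\tilde DS\tilde D^\top$, and
$\bm q=S\tilde D^\top\bm p$. That formula always needs the perturbation,
because the last $n$ rows of $D$ vanish. In \eqref{eq:gamma} the denominator is
at least $1$, and the slack $\hat n$ in $H\bm y\geq\hat n\bm1$ absorbs the
$\hat n$ added ones in each column. Non-negativity of the weights is imposed as
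a constraint, so it does not have to be proved.
\end{remark}

\begin{remark}\label{rem:solve}
The minimizer in part (1) has positive entries, so the gradient vanishes there
and $(\bm p,\bm q)=\hat nH^{-1}\bm1$. One linear solve therefore converts a
solution of (LMI-II) into a solution of (LMI-I).
\end{remark}

\begin{remark}\label{rem:general}
The proof of Proposition~\ref{prop:eq} works for any symmetric $Z$, any $Q$ and
any $D\geq\bm0$ of compatible sizes. It thus also covers LMIs of these three
forms for systems without an NN. Moreover, the proof of
Theorem~\ref{thm:vertex} handles one time step at a time, so \eqref{eq:decay}
remains true when $(A,B)\in\mathcal U$ varies with $t$.
\end{remark}

\section{Numerical examples}\label{sec:ex}

Both examples are set in the generality of Remark~\ref{rem:general} and can be
checked by hand.

\subsection{Radii with zero entries}

Take $\hat n=3$, $n=2$, $T=\diag(2,4,1)$, $S=I$, and $D$ as below, so that
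$DSD^\top\prec T$. Remark~\ref{rem:solve} gives $\bm p=(21,15,3)$ and
$\bm q=(39,18)$, and \eqref{eq:gamma} gives the multipliers:
\[
D=\mat{1&0\\1&1\\0&0},\qquad
(\gamma_{ij})=\mat{39/22&18\\39/16&9/8\\39&18}.
\]
Indeed $S_\gamma=S$ and $T_\gamma=\diag(39/22,\,57/16,\,0)\prec T$.

\subsection{A matrix with a negative entry}

The hypothesis $D\geq\bm0$, which radii satisfy automatically, cannot be
dropped from Remark~\ref{rem:general}. Let
$D=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, $Q=I$ and
$Z=-\frac72I$. Then $DD^\top=2I$, so \eqref{eq:II} holds with $S=I$ and
$T=\frac94I$. But \eqref{eq:I} is infeasible, because
\[
\operatorname{trace}\Phi(T_\gamma,S_\gamma)
=-7+\sum_{i,j}\Big(\gamma_{ij}+\frac1{\gamma_{ij}}\Big)\geq1 .
\]

\section{Conclusion}\label{sec:concl}

We reproved, under the original hypotheses, the equivalence of the three
relaxed certificates of Zhang and Xu and the local robust stability that they
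guarantee. The equivalence follows from one quadratic minimization and the
Cauchy--Schwarz inequality. Stability follows by completing a square and
evaluating the LMI along one step of the closed loop.

\begin{thebibliography}{11}

\bibitem{fazlyab}
M.~Fazlyab, M.~Morari, and G.~J. Pappas, ``Safety verification and robustness
analysis of neural networks via quadratic constraints and semidefinite
programming,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~1, pp.~1--15,
2022.

\bibitem{yin}
H.~Yin, P.~Seiler, and M.~Arcak, ``Stability analysis using quadratic
constraints for systems with neural network controllers,'' \emph{IEEE Trans.
Autom. Control}, vol.~67, no.~4, pp.~1980--1987, 2022.

\bibitem{mao}
W.-J. Mao and J.~Chu, ``Quadratic stability and stabilization of dynamic
interval systems,'' \emph{IEEE Trans. Autom. Control}, vol.~48, no.~6,
pp.~1007--1012, 2003.

\bibitem{alamo}
T.~Alamo, R.~Tempo, D.~R. Ram{\'\i}rez, and E.~F. Camacho, ``A new vertex
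result for robustness problems with interval matrix uncertainty,''
\emph{Systems \& Control Letters}, vol.~57, no.~6, pp.~474--481, 2008.

\bibitem{bental}
A.~Ben-Tal and A.~Nemirovski, ``On tractable approximations of uncertain linear
matrix inequalities affected by interval uncertainty,'' \emph{SIAM J. Optim.},
vol.~12, no.~3, pp.~811--833, 2002.

\bibitem{zx}
Y.~Zhang and X.~Xu, ``Robust stability of neural network control systems with
interval matrix uncertainties,'' arXiv:2311.15109, 2023.

\bibitem{schur}
I.~Schur, ``Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit
unendlich vielen Ver\"anderlichen,'' \emph{J. Reine Angew. Math.}, vol.~140,
pp.~1--28, 1911.

\bibitem{boman}
E.~G. Boman, D.~Chen, O.~Parekh, and S.~Toledo, ``On factor width and symmetric
$H$-matrices,'' \emph{Linear Algebra Appl.}, vol.~405, pp.~239--248, 2005.

\bibitem{fiedler}
M.~Fiedler and V.~Pt\'ak, ``Some generalizations of positive definiteness and
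monotonicity,'' \emph{Numer. Math.}, vol.~9, pp.~163--172, 1966.

\bibitem{johnson}
C.~R. Johnson, R.~L. Smith, and M.~J. Tsatsomeros, \emph{Matrix Positivity}.
Cambridge University Press, 2020.

\bibitem{petersen}
I.~R. Petersen, ``A stabilization algorithm for a class of uncertain linear
systems,'' \emph{Systems \& Control Letters}, vol.~8, no.~4, pp.~351--357,
1987.

\end{thebibliography}

\end{document}
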